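# On Sampling Deep Bayesian Neural Network Posteriors at Near-Minimal Overparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparametrized Bayesian neural networks (BNNs) appear to have posteriors that are neither fragmented nor hard to sample. Existing guarantees for deep networks, however, need far more neurons per layer than there are observations. We show that, for data generated by the model, it suffices to have slightly more *parameters* than observations. Consider a network of any fixed depth and width $M$, with a smooth odd activation such as tanh, an isotropic Gaussian prior on all weights, and Gaussian inputs of dimension comparable to $M$. For $n\le M^{2-\varepsilon}$ observations, a weighted ensemble of annealed Langevin chains, started from the prior, samples the full weight posterior in polynomial time to any inverse-polynomial accuracy in total variation. The proof rests on a general principle: in a well-specified Gaussian model, positive curvature at the true parameter along an annealing path implies efficient sampling from a cold start. For one hidden layer with fixed readout, we also show that the posterior changes from a single basin to $M!$ separated pieces when $n$ is of the order of the parameter count.

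## 1 INTRODUCTION

Inference in a BNN requires samples from a high-dimensional posterior that is not log-concave and has a very large symmetry group. Markov chain Monte Carlo nevertheless works well on many such posteriors. Kobialka et al. (2026) attribute this to overparametrization. Using millions of samples from ensembles of chains, they find that weight marginals are fragmented in small networks and become smooth and prior-like in larger ones. They explain this through balancedness identities and a local analysis of redundant directions.

Smooth marginals do not imply that the joint distribution is connected, or that a sampler can find it. Results that do control the joint distribution of a deep network assume width $M\gg n^3$ (Tiwary et al., 2026), whereas many experiments use far fewer neurons than observations. This leaves two questions. *Can the posterior of a deep network be sampled efficiently once its parameters outnumber the data? At what sample size does fragmentation set in?*

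We answer both in the teacher-student setting: the first for every fixed depth, up to a factor $M^{\varepsilon}$, and the second for one hidden layer, up to constants.

**Our Contributions** We prove that

- in any well-specified nonlinear Gaussian model, a Hessian bound at one random point implies polynomial-time sampling from a cold start (Theorem 1);
- with one hidden layer and fixed readout, the posterior is a single basin below a constant multiple of the parameter count and is fragmented above another (Theorem 2);
- the posterior of a deep network can be sampled in polynomial time whenever $n\le M^{2-\varepsilon}$ (Theorem 3, the main result). Thus width $n^{1/2+\delta}$ suffices for every $\delta>0$.

## 2 RELATED LITERATURE

**Sampling Wide Networks** For fixed data and diverging width, Hron et al. (2022) show that a reparametrized posterior approaches the prior, and Pezzetti et al. (2025) study samplers in these coordinates. The closest finite-width result is due to Tiwary et al. (2026). For classification with bounded smooth activations, they prove log-Sobolev inequalities when $M\gg n^2$ for one hidden layer ($M\gg n$ for orthonormal inputs). For deeper networks they need $M\gg n^3$ and restrict to a set of high posterior mass. McDonald and Barron (2024) sample shallow networks with a fixed readout of size $1/M$, at constant temperature, given order $n^2$ parameters. These results allow arbitrary labels, while ours assume data from the model. We know of no earlier sampling guarantee for deep nonlinear networks with $M\ll n$. In optimization, widths near $\sqrt n$ were reached by Bombari et al. (2022).

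**Teacher-Student Models** Cui et al. (2023) study Bayes-optimal prediction for our data model. For shallow networks, Barbier et al. (2025) use statistical physics methods to predict a specialization transition at $n\asymp M^2$. Theorem 2 is consistent with that prediction.

**Annealing and Planting** We use annealed importance sampling (Neal, 2001) along a path obtained by adding noise to the labels. Xun et al. (2025) use such a path for linear measurements, with a prior that is log-concave or can be localized by side information. Nickl and Wang (2024) exploit curvature near the true parameter, given a good initializer.

That the generating parameter is an exact posterior sample is the basis of the planting method (Achlioptas and Coja-Oghlan, 2008). It has been used to analyze samplers (Efthymiou, 2016; El Alaoui et al., 2022; Huang et al., 2024) and to test them (Grosse et al., 2015). We also borrow the Hermite expansion of likelihood ratios (Kunisky et al., 2019), and the idea that an importance sample need only be as large as a typical likelihood ratio (Chatterjee and Diaconis, 2018).

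## 3 THE INTERPLAY BETWEEN LOCAL CURVATURE AND GLOBAL SAMPLING

**Setup and Notation** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A network with $L$ hidden layers of width $M$ and input $x\in\mathbb R^p$ is given by

$$
h^0=\sqrt{M/p}\;x,\qquad g^l=\frac{W_lh^{l-1}}{\sqrt M},\qquad h^l=\phi(g^l),\qquad f(x;\mathbf w)=\frac{a\cdot h^L}{\sqrt M}.
$$

Under the prior, all entries of $\mathbf w=(W_1,\dots,W_L,a)$ are independent $\mathcal N(0,1)$. Any other fixed prior variance can be absorbed into $\phi$ and the noise level.

**Assumption 1.** The activation $\phi$ is odd, non-constant and smooth, and $\phi$ and each of its derivatives are bounded. The depth $L$ and noise level $\sigma>0$ are fixed, and $p/M$ lies in a fixed compact subset of $(0,\infty)$. The data $\mathcal D=(X,y)$ consist of independent inputs $x_i\sim\mathcal N(0,I_p)$ and labels $y_i=f(x_i;\mathbf w^*)+\sigma\xi_i$, for $i\le n$. Here $\mathbf w^*$ is drawn from the prior and $\xi\sim\mathcal N(0,I_n)$.

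The posterior is denoted by $\pi(\cdot\mid\mathcal D)$. The network has $\Theta(M^2)$ parameters.

### 3.1 A General Principle

Consider first an arbitrary $C^3$ map $F:\mathbb R^d\to\mathbb R^n$ and the model

$$y=F(\theta^*)+\xi,\qquad(\theta^*,\xi)\sim\mathcal N(0,I_{d+n}).$$

Its posterior is $\pi(\cdot\mid y)$, and its evidence is $\mathcal Z=\mathbb E_{\theta\sim\mathcal N(0,I)}\,e^{-|y-F(\theta)|^2/2}$.

**The Annealed Chain** Draw $\zeta\sim\mathcal N(0,I_n)$. For levels $k=0,\dots,K$, set

$$
t_k=\sin\tfrac{k\pi}{2K},\qquad y_k=t_ky+\sqrt{1-t_k^2}\,\zeta,\qquad \Phi_k(\theta)=\tfrac12|y_k-t_kF(\theta)|^2 .
$$

Let $V_k=\frac12|\theta|^2+\Phi_k$ and $\pi_k\propto e^{-V_k}$. Then $\pi_0$ is the prior and $\pi_K$ is the posterior.

Start from a prior draw. At each level, take $m$ steps of the Metropolis-adjusted Langevin algorithm (MALA) for $\pi_k$ with step size $\eta$. Let $\theta_k$ be the state at the end of level $k$. Return $\theta_K$ together with the weight

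$$
\widehat{\mathcal Z}=\exp\Big(-\tfrac12|\zeta|^2-\sum_{k<K}(\Phi_{k+1}-\Phi_k)(\theta_k)\Big).
$$

Each kernel preserves its own $\pi_k$, so for every $y$ and every bounded $\psi$ (Neal, 2001),

$$
\mathbb E\big[\widehat{\mathcal Z}\,\psi(\theta_K)\mid y\big]=\mathcal Z\int\psi\,d\pi(\cdot\mid y).\tag{1}
$$

**Definition 1.** Given $R\ge2$ and $t\in[0,1]$, a pair $(\theta,\xi)$ is *$t$-good* if $|\theta|,|\xi|\le R$, if $F$ and its first three derivatives have norm at most $R$ on the unit ball around $\theta$, and if

$$
I+t^2DF(\theta)^\top DF(\theta)-t\sum_i\xi_i\nabla^2F_i(\theta)\succeq R^{-1}I.\tag{2}
$$

**Theorem 1.** *There are absolute positive integers $C_1,C_2$ with the following property. For an integer $R\ge2$, put*

$$K=R^{C_1},\quad\eta=R^{-C_2},\quad m_0=\lceil2R\eta^{-1}\log(2R/\eta)\rceil+1,\quad m=(K+1)m_0 .$$

*Suppose that for each $t\in[0,1]$, a standard Gaussian pair is $t$-good with probability at least $1-\eta^2$. Then the following hold, where all probabilities include the randomness of $y$.*

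*(a) $\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\theta_K\mid y),\pi(\cdot\mid y)\big)\le1/R$.*

*(b) Take two independent posterior draws, and evolve both by $(K+1)m$ MALA steps for the posterior with common random numbers. With probability at least $1-1/R$, they end within distance $1/R$ of each other.*

*(c) If also $|F|\le R$ everywhere, then $\mathbb P(|\widehat{\mathcal Z}/\mathcal Z-1|>1/R)\le1/R$.*

The idea is that $\theta^*$ is an exact sample from $\pi_k$ given $y_k$, for every $k$. For the analysis, we start one reference chain per level at $\theta^*$ and drive all of them with the algorithm's random numbers. Each reference chain is stationary, so it only visits points of positive curvature. Chains at adjacent levels therefore stay close to each other. The algorithm merges with the level-0 chain, because the prior is convex, and is then handed from each reference chain to the next.

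The useful feature of (2) is that $\xi$ is independent of $\theta$. The $n$ individual Hessians enter with random signs, and no bound uniform in $\theta$ is needed.

### 3.2 Instructive Example: One Hidden Layer

**Theorem 2.** *Under Assumption 1, let $L=1$ and fix $a=(1,\dots,1)$ in both teacher and student, so that there are $Mp$ parameters. There are constants $c_0,C_0>0$ such that the following hold for large $M$.*

*(a) If $n\le c_0Mp$, then for every fixed $A$, the hypothesis of Theorem 1 holds with an $R\ge M^A$ that is polynomial in $M$, outside a set of inputs of probability $M^{-A}$. Hence a single annealed chain samples the posterior, and independent posterior draws coalesce, in polynomial time.*

*(b) If $n\ge C_0Mp$, then with probability $1-e^{-c_0M}$ over the data, all but $e^{-c_0M}$ of the posterior mass lies on $M!$ sets of equal mass at mutual distance at least $c_0\sqrt M$.*

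The two regimes correspond to the smooth and the fragmented posteriors observed by Kobialka et al. (2026). Part (a) uses only that $\phi'$, $\phi''$ and $\phi'''$ are bounded, so it also covers softplus and GELU.

## 4 GENERAL DEEP NETWORKS

We return to the Gaussian prior on all weights. The last term in (2) is then no longer small when $n\gg M$. Already for $L=1$, its mixed derivative in $a_j$ and the $j$-th row of $W_1$ has size $\sqrt{n/M}$. We show that just $LM$ coordinates are responsible, and that these can be handled by importance sampling.

### 4.1 Gains and Conditional Convexity

Write $\hat c=c/|c|$ and define the *gains* $c=(c^1,\dots,c^L)$ by

$$c^L=a,\qquad c^{l-1}=W_l^\top\hat c^{\,l}.$$

Up to a common factor, $c^l_k$ is the effect that neuron $k$ of layer $l$ would have on the output if the activations were linear. Under the prior, the gains are independent standard Gaussian vectors. Given the gains, the weights can be represented as

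$$
W_1=Z_1,\qquad W_l=\hat c^{\,l}(c^{l-1})^\top+P_lZ_l\quad(l\ge2),\qquad P_l=I-\hat c^{\,l}(\hat c^{\,l})^\top,\tag{3}
$$

with independent standard Gaussian matrices $Z=(Z_1,\dots,Z_L)$. Let $F_c(Z)=\sigma^{-1}(f(x_i;\mathbf w))_{i\le n}$.

**Proposition 1.** *Under Assumption 1, let $n\le M^2$. For all fixed $\delta,A>0$ and large $M$, with probability at least $1-M^{-A}$,*

$$\Big\|\sum_i\xi_i\nabla_Z^2F_{c,i}(Z)\Big\|\le M^{\delta}\,\frac{\sqrt{n+M}}{M}.$$

So Theorem 1 applies conditionally on the gains, almost up to $n=M^2$.

### 4.2 The Data Reveal Little About the Gains

**Proposition 2.** *Under Assumption 1, let $n\le M^{2-\varepsilon}$. For every $A$ there is a $C$ such that, for large $M$, the teacher's gains $c^*$ satisfy*

$$\mathbb P\Big(\frac{p(\mathcal D\mid c^*)}{p(\mathcal D)}>M^C\Big)\le M^{-A}.$$

This is a strong form of prior conformity. Even when $n\gg M$, the data typically carry only $O(\log M)$ nats about all $LM$ gains together, including the entire last layer. The proof shows that, up to a negligible error, the law of the data depends on the gains only through a bounded number of their empirical moments.

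### 4.3 Sampling the Full Posterior

**The Weighted Ensemble** Perform $N$ independent runs. In each run, draw $c$ from the prior and apply the annealed chain to the map $F_c$ and the data $y/\sigma$. Select one run with probability proportional to its weight $\widehat{\mathcal Z}$, and return its network $\widehat{\mathbf w}$ via (3).

**Theorem 3.** *Under Assumption 1, fix $\varepsilon\in(0,1]$ and $A>0$. There is a constant $C$ such that for all large $M$ and all $n\le M^{2-\varepsilon}$, the weighted ensemble with suitable $N$ and $R$ uses at most $M^C$ evaluations of the network and its gradient, and*

$$
\mathbb E_{\mathcal D}\,\mathrm{TV}\big(\mathrm{Law}(\widehat{\mathbf w}\mid\mathcal D),\ \pi(\cdot\mid\mathcal D)\big)\le M^{-A}.
$$

The target is the exact joint posterior of all weights. In particular, the guarantee passes to the posterior predictive distribution.

**Relation to Prior Conformity** The same ratio $n/M^2$ controls the marginals. For $l\ge2$, the matrix $W_l$ contains $\lfloor M/k\rfloor^2$ disjoint $k\times k$ blocks, and by permutation symmetry they have the same posterior law. Relative entropy with respect to a product measure is superadditive (cf. Csiszár, 1984). Moreover, the expected divergence of the posterior from the prior is the mutual information, which is at most $\frac n2\log(1+\|\phi\|_\infty^2/\sigma^2)$. Each block therefore has expected divergence $O(k^2n/M^2)$ from its prior.

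## 5 DISCUSSION

For well-specified deep BNNs, tractable sampling requires only a small polynomial excess of parameters over observations. In the shallow model, the parameter count is also the scale at which the posterior breaks into symmetric copies.

**Practical Considerations** The sampler is an ensemble of annealed chains combined by evidence weights. Its exponent is large and we have not optimized it. Condition (2) involves only prior draws and independent noise, so it can be examined numerically for a new architecture without running a sampler.

**Limitations** Theorem 3 is an average-case result for data from the model. It assumes Gaussian inputs, fan-in scaling, fixed noise and no biases. It does not cover ReLU, which is the focus of Kobialka et al. (2026), or the range $M^{2-o(1)}\le n\le M^2$. Fragmentation is proved only for the shallow model, and it does not by itself imply computational hardness.

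# Supplementary Materials

## A DEFINITIONS AND STANDARD TOOLS

An event holds *with overwhelming probability* (w.o.p.) if, for every $A$, it fails with probability at most $M^{-A}$ for large $M$. We write $Y\prec\lambda$, or $Y=O_\prec(\lambda)$, if $|Y|\le M^\delta\lambda$ w.o.p. for every $\delta>0$. Such bounds are preserved under polynomially many unions.

By Markov's inequality, they are also preserved under conditional expectations, provided $\lambda\ge M^{-C}$ is deterministic and $Y$ has polynomially bounded moments. Wherever we use this, $Y$ is bounded by a fixed polynomial in $M$ and the underlying Gaussians.

We use the following facts.

- **(T1)** A standard Gaussian matrix with $O(M)$ rows and columns has norm $O(\sqrt M)$ with probability $1-e^{-\Omega(M)}$. If a set $\mathcal A$ has Gaussian measure at least $1/2$, then $\mathbb P(\operatorname{dist}(\cdot,\mathcal A)>s)\le e^{-s^2/2}$ (Vershynin, 2018).
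- **(T2)** For a smooth function $Y$ of standard Gaussians, $\|Y-\mathbb EY\|_{L^q}\le C_q\|\,|\nabla Y|\,\|_{L^q}$ (Pisier, 1986). Hence $|\nabla Y|\prec\lambda$ implies $Y-\mathbb EY\prec\lambda$.
- **(T3)** If $v_1,\dots,v_n$ are i.i.d. in dimension $O(M)$, with $n\le M^2$, $|v_i|^2\prec M$ and $\|\mathbb Ev_iv_i^\top\|\prec1$, then $\|\sum_iv_iv_i^\top\|\prec n+M$. This is the matrix Chernoff bound after truncation (Tropp, 2012).
- **(T4)** For symmetric $d\times d$ matrices $H_i$, we have $\mathbb P(\|\sum_i\xi_iH_i\|\ge s)\le2d\exp(-s^2/(2\|\sum_iH_i^2\|))$ (Tropp, 2012).
- **(T5)** Let $Y_i(v)$ be independent centered processes on the unit sphere of $\mathbb R^p$, with subexponential norms $\|Y_i(v)\|_{\psi_1}\le C$ and $\|Y_i(v)-Y_i(v')\|_{\psi_1}\le C|v-v'|$. For fixed $s\in\mathbb R^n$, with probability at least $1-2e^{-p}$, we have $\sup_v|\sum_is_iY_i(v)|\le C'(|s|\sqrt p+\|s\|_\infty p)$. This is Bernstein's inequality combined with chaining (Dirksen, 2015).

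## B PROOFS AND DERIVATIONS

### B.1 Proof of Theorem 1

In this subsection, $C$ denotes absolute constants that do not depend on $C_1$ or $C_2$. We take $C_1$ large, and then $C_2$ large in terms of $C_1$.

Step $j$ of MALA for a potential $V$ proposes $\theta'=\theta-\eta\nabla V(\theta)+\sqrt{2\eta}\,\mathsf g_j$, with $\mathsf g_j$ standard Gaussian. It accepts if a uniform variable $\mathsf u_j$ lies below the Metropolis ratio, whose logarithm is

$$
V(\theta)-V(\theta')+\tfrac12\langle\theta'-\theta,\nabla V(\theta)+\nabla V(\theta')\rangle+\tfrac\eta4\big(|\nabla V(\theta)|^2-|\nabla V(\theta')|^2\big).\tag{4}
$$

Call $\theta$ *good at level $k$* if $(\theta,y_k-t_kF(\theta))$ is $t_k$-good. Let $(\Theta^k_j)_{j\ge0}$ be the MALA chain for $\pi_k$ that starts at $\theta^*$ at time 0 and uses the algorithm's variables $(\mathsf g_j,\mathsf u_j)$.

**Lemma 1.** *Under the hypothesis of Theorem 1, run the algorithm with $m'\in[m_0,m]$ steps per level. With probability at least $1-\eta^{1/3}$, the following hold for all $k$. The chain $\Theta^k$ is good at level $k$ throughout the run, and the algorithm is within distance $\eta$ of $\Theta^k$ after each of the last two steps of level $k$.*

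*Proof.* We have $y_k=t_kF(\theta^*)+\xi_k$, where $\xi_k$ is standard Gaussian and independent of $\theta^*$. So $\theta^*\sim\pi_k$ given $y_k$. By stationarity, $(\Theta^k_j,y_k)$ has the same law as $(\theta^*,y_k)$. Hence each $\Theta^k_j$ is good with probability at least $1-\eta^2$.

Let $T\le(K+1)^2m_0$ be the total number of steps. Consider the event on which

- all $\Theta^k_j$ with $j\le T$ are good,
- the initial point and all $\mathsf g_j$ have norm at most $R$, and
- all $\mathsf u_j\le1-R^C\eta^{3/2}$.

Its complement has probability at most $(K+3)(T+1)\eta^2+TR^C\eta^{3/2}\le\eta^{1/3}$. We work on this event, where also $|y|,|\zeta|\le2R$.

On the unit ball around any $\Theta^k_j$, the first three derivatives of all the potentials are bounded by $R^C$. On the same ball, the gradients of adjacent potentials differ by at most $R^C/K$. The matrix in (2) is $\nabla^2V_k(\Theta_j^k)$. So for some $\varrho=R^{-C}\le1/2$, we have $\nabla^2V_k\succeq I/(2R)$ on the ball $B(\Theta^k_j,\varrho)$.

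By the error bound for the trapezoidal rule, (4) is $O(R^C\eta^{3/2})$ for proposals from this ball. All such proposals are therefore accepted. Thus, for a point in this ball, one step at level $k$ multiplies the distance to $\Theta^k$ by at most $1-\eta/(2R)$.

Put $e_j=|\Theta^{k+1}_j-\Theta^k_j|$. Then $e_0=0$, and as long as $e_j\le\varrho$,

$$e_{j+1}\le\Big(1-\frac{\eta}{2R}\Big)e_j+\frac{\eta R^C}{K}.$$

By induction, $e_j\le2R^{C+1}/K\le\varrho/2$ for all $j$.

At level 0 the potential is quadratic, so acceptance and contraction hold on the whole ball of radius $2R$ around $\Theta^0_j$. The algorithm starts in this ball, and from step $m_0-1$ on it is within $\eta$ of $\Theta^0$.

If the algorithm ends level $k$ within $\eta$ of $\Theta^k$, then it begins level $k+1$ within $\eta+\varrho/2\le\varrho$ of $\Theta^{k+1}$. After $m_0-1$ further steps it is within $\eta$ of $\Theta^{k+1}$. Induction on $k$ completes the proof. ∎

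**Part (a).** With probability at least $1-\eta^{1/3}$, just before the last step $\Theta^K$ is good and the algorithm is within $\eta$ of it. On this event, the two Gaussian proposals differ by at most $\sqrt\eta$ in total variation. Each is rejected with probability at most $\eta^2+R^C\eta^{3/2}$. Since $\Theta^K_T\sim\pi(\cdot\mid y)$ given $y$, the expected error is at most $2\eta^{1/3}$.

**Part (b).** Each of the two draws, together with $y$, has the law of $(\theta^*,y)$. Apply Lemma 1 to both, with the same run of the algorithm. With probability at least $1-2\eta^{1/3}$, both evolved draws end within $\eta$ of $\theta_K$.

**Part (c).** Let $\Delta_k=\Phi_{k+1}-\Phi_k$. On the event $|y|,|\zeta|\le2R$, we have $|\Delta_k|\le R^C/K$ everywhere. Since $\mathcal Z=e^{-|\zeta|^2/2}\prod_{k<K}\pi_k(e^{-\Delta_k})$, it follows that

$$
\log(\widehat{\mathcal Z}/\mathcal Z)=-\sum_{k<K}\big(\Delta_k(\theta_k)-\pi_k(\Delta_k)\big)+O(R^C/K).\tag{5}
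$$

We now replace the $\theta_k$ by independent exact samples. The map $t_kF$ also satisfies the hypothesis of the theorem, and $(\Theta^k_{km},y_k)$ follows the model for this map. Run an auxiliary annealed chain for $(t_kF,y_k)$ with $m_0$ steps per level, a fresh initial point and a fresh $\zeta$. Drive it by the $m$ pairs $(\mathsf g_j,\mathsf u_j)$ of level $k$, and call its output $\tilde\theta_k$.

The top-level reference chain of this auxiliary run is the continuation of $\Theta^k$. By Lemma 1, $|\tilde\theta_k-\Theta^k_{(k+1)m}|\le\eta$ with probability at least $1-\eta^{1/3}$.

Given $(y,\zeta)$, the $\tilde\theta_k$ are independent, and the law of $\tilde\theta_k$ depends only on $y_k$. Independently for each $k$, draw $\theta_k^\circ$ from the conditional law of $\Theta^k_{(k+1)m}$ given $(y_k,\tilde\theta_k)$. Given $(y,\zeta)$, the $\theta^\circ_k$ are then independent with laws $\pi_k$.

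With probability at least $1-(2K+1)\eta^{1/3}$, for every $k<K$, both $\theta_k$ and $\theta_k^\circ$ lie within $2\eta$ of the good point $\Theta^k_{(k+1)m}$. Replacing $\theta_k$ by $\theta_k^\circ$ then changes (5) by at most $R^C\eta$. The resulting sum is centered, with conditional variance at most $R^C/K$. Chebyshev's inequality gives (c). ∎

### B.2 Proof of Theorem 2

Let $w_j$ denote the rows of $W=W_1$, and let $F_i=f(x_i)/\sigma$.

**Part (a).** The matrix $\sum_i\xi_i\nabla^2F_i$ is block diagonal, with blocks

$$\frac1{\sigma p\sqrt M}\sum_i\xi_i\,\phi''(w_j\cdot x_i/\sqrt p)\,x_ix_i^\top .$$

W.o.p., $|\xi|\le2\sqrt{n+M}$, $\|\xi\|_\infty\le\log M$ and $|\sum_i\xi_i|\le\sqrt{nM}$. Condition on $(\xi,W)$ and apply (T5) to $\phi''(w_j\cdot x_i/\sqrt p)(v\cdot x_i)^2$ minus its mean. This mean is bounded and does not depend on $i$.

W.o.p., every block thus has norm at most

$$C\Big(\sqrt{\frac{n+M}{Mp}}+\frac{\log M}{\sqrt M}\Big),$$

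which is at most $1/2$ for small $c_0$. This gives (2) for all $t$. The other requirements of Definition 1 hold w.o.p. for a polynomial $R$. Markov's inequality gives the claim conditionally on $X$.

**Part (b).** By (T1), there is a constant $\Gamma$ such that, for each fixed $\delta\in(0,0.1]$, with probability $1-e^{-\Omega(M)}$ the teacher satisfies

$$
\sup_{|v|=1}\sum_j(\hat w_j\cdot v)^2\le\Gamma,\qquad\Big|\frac{|w_j|}{\sqrt p}-1\Big|\le\delta,\qquad|\hat w_i\cdot\hat w_j|\le\delta\quad(i\ne j).\tag{6}
$$

Since $\phi$ is not a polynomial, it has a nonzero Hermite coefficient $\phi_r$ of odd order $r\ge3$ with $\Gamma\,0.9^{r-2}\le0.1$. Choose a Lipschitz function $\psi$ that is orthogonal to $1$ and $x$ in Gaussian $L^2$ and lies within $\delta$ of the $r$-th normalized Hermite polynomial.

Let $q_j=\hat w_j\cdot v$. The Hermite expansion, whose terms of degree 0 and 1 vanish, gives

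$$\mathbb E\big[\phi(w_j\cdot x/\sqrt p)\,\psi(v\cdot x)\big]=\phi_rq_j^r+O(\delta q_j^2).$$

Define the statistic $S(v)=\frac{\sqrt M}{n\phi_r}\sum_iy_i\psi(v\cdot x_i)$. For small $\delta$, its mean given the teacher is within $0.05$ of $\sum_jq_j^r$.

Under (6), $f$ is odd and $O(1)$-Lipschitz in $x$, so the $y_i$ are subgaussian. By (T5), $S$ deviates from its mean by at most $C\sqrt M(\sqrt{p/n}+p/n)$, uniformly in $v$. For large $C_0$, with probability $1-e^{-\Omega(M)}$, the teacher therefore also satisfies

$$
\sup_{|v|=1}\Big|S(v)-\sum_j(\hat w_j\cdot v)^r\Big|\le0.1 .\tag{7}
$$

Let $\mathcal T$ be the set of matrices satisfying (6) and (7). It depends only on the data and is invariant under row permutations. Moreover $\mathbb E\,\pi(\mathcal T^c\mid\mathcal D)=\mathbb P(W^*\notin\mathcal T)\le e^{-\Omega(M)}$. By Markov's inequality, $\mathcal T$ carries the required mass.

Fix $W\in\mathcal T$ and let $W'\in\mathcal T$. At $v=\hat w_i'$ we have $\sum_j(\hat w'_j\cdot v)^r\ge0.9$, so (7) gives $\sum_j(\hat w_j\cdot v)^r\ge0.7$. By the choice of $r$, some $j$ satisfies $\hat w_j\cdot\hat w_i'\ge0.9$.

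The caps $\{v:\hat w_j\cdot v\ge0.9\}$ have angular radius below $26^\circ$, and distinct rows of a matrix in $\mathcal T$ are more than $80^\circ$ apart. So the assignment $i\mapsto j$ is a permutation. These permutations partition $\mathcal T$ into $M!$ sets, which have equal mass by symmetry. Matrices from different sets have some row in different caps, so they are at distance $\Omega(\sqrt p)$. Decreasing $c_0$ if necessary completes the proof. ∎

### B.3 Proof of Proposition 1

Throughout, put $\nu=(n+M)/M^2$. Define the backward variables

$$B^L=a,\qquad\beta^l=B^l\odot\phi'(g^l),\qquad B^{l-1}=W_l^\top\beta^l/\sqrt M,$$

so that $\partial f/\partial g^l=\beta^l/\sqrt M$. We write $\mathbb E_x$ for the expectation over a fresh input.

By (T1), all Jacobians between layers have bounded norm w.o.p. Each coordinate of $B^l$ is the inner product of $a$ with a vector that is independent of $a$ and has bounded norm w.o.p. Hence $\|B^l\|_\infty\prec1$. Differentiating the forward and backward recursions now gives $\|D_xh^l\|,\|D_x\beta^l\|\prec1$. By (T2) and the oddness of $\phi$,

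$$
\|\mathrm{Cov}_x\,h^l\|\prec1,\qquad\|\mathrm{Cov}_x\,\beta^l\|\prec1,\qquad\mathbb E_xh^l=0.\tag{8}
$$

Fix a layer $l$ and a set $S$ of boundedly many of its neurons. A superscript "$-$" refers to the network in which the outgoing weights of $S$ are set to zero. For $l<L$, let $u_k$ be column $k$ of $W_{l+1}$ and put $\tilde B_k=u_k\cdot\beta^{l+1,-}/\sqrt M$. For $l=L$, put $\tilde B_k=a_k$.

**Lemma 2.** *For $k\in S$ we have $B^l_k=\tilde B_k+O_\prec(M^{-1/2})$, and*

$$f-f^-=M^{-1/2}\sum_{k\in S}\tilde B_k\,\phi(g^l_k)+O_\prec(M^{-1}).$$

*If $l<L$, then also $|\beta^{l+1}-\beta^{l+1,-}|\prec1$.*

*Proof.* For $l=L$ the identities are exact. For $l<L$, let $v=M^{-1/2}\sum_{k\in S}u_k\phi(g_k^l)$, and feed $g^{l+1,-}+tv$ into the upper layers, for $t\in[0,1]$. For $l'>l$, let $\delta^{l'}$ be the resulting change in $g^{l'}$. Write $\delta^{l'}=tJ_{l'}v+e_{l'}$, where $J_{l'}=\partial g^{l'}/\partial g^{l+1}$ at $t=0$.

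The matrix $J_{l'}$ is independent of $(u_k)_{k\in S}$, so $\|J_{l'}v\|_\infty\prec M^{-1/2}$. Taylor's formula gives

$$e_{l+1}=0,\qquad|e_{l'+1}|\le C\big(|e_{l'}|+\|\delta^{l'}\|_\infty|\delta^{l'}|\big).$$

By induction, $|e_{l'}|$ and $\|\delta^{l'}\|_\infty$ are $\prec M^{-1/2}$, uniformly in $t$. Consequently $J(t)=\partial h^L/\partial g^{l+1}$ satisfies $\sup_t\|J(t)-J(0)\|\prec M^{-1/2}$.

The last claim follows from $\beta^{l+1}-\beta^{l+1,-}=(J(1)-J(0))^\top a$. The errors in the first two claims are

$$\frac{a\cdot(J(1)-J(0))u_k}{\sqrt M}\qquad\text{and}\qquad\frac a{\sqrt M}\cdot\int_0^1(J(t)-J(0))v\,dt .$$

Since $a$ is independent of the other factors, these are conditionally Gaussian, with standard deviations $\prec M^{-1/2}$ and $\prec M^{-1}$. ∎

**Lemma 3.** *Let $v(x)$ be one of the vectors $h^l(x)$ or $P_l\beta^l(x)$. Then*

$$\Big\|\sum_iv(x_i)v(x_i)^\top\Big\|\prec n+M,\qquad v(x_i)\cdot v(x_j)\prec\sqrt M\quad(i\ne j).$$

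*Proof.* It suffices to show that $|\mathbb E_xv|\prec1$. Indeed, (8) then gives $\|\mathbb E_xvv^\top\|\prec1$, and the two claims follow from (T3) and from (T2) applied in $x_i$.

For $h^l$ the mean is zero. For $P_l\beta^l$ we use downward induction on $l$.

Let $\kappa'=\hat c^{\,l+1}\cdot\beta^{l+1}/\sqrt M$. We have $u_k=c^l_k\hat c^{\,l+1}+P_{l+1}u_k$, so Lemma 2 with $S=\{k\}$ gives

$$
\beta^l_k=\kappa'c_k^l\,\phi'(g^l_k)+\frac{u_k\cdot P_{l+1}\beta^{l+1,-}}{\sqrt M}\,\phi'(g_k^l)+O_\prec(M^{-1/2}).
$$

For $l=L$, this holds with $\kappa'=1$ and without the second term.

The vector $\mathbb E_x[\phi'(g^l_k)P_{l+1}\beta^{l+1,-}]$ is independent of $u_k$. Its norm is $\prec1$, by Lemma 2 and the second-moment bound at layer $l+1$. So the second term has $\mathbb E_x$-mean $\prec M^{-1/2}$.

For the first term, $|\kappa'|\prec1$, and $\mathrm{Var}_x\,\kappa'\prec1/M$ by (8). As a function of row $k$ of $W_l$, the quantity $\mathbb E_x\phi'(g_k^l)$ has gradient $\mathbb E_x[\phi''(g^l_k)h^{l-1}]/\sqrt M$. By (8), this gradient has norm $\prec M^{-1/2}$. By (T2), $\mathbb E_x\phi'(g^l_k)=\bar\mu+O_\prec(M^{-1/2})$, where $\bar\mu$ depends on the lower layers but not on $k$.

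Therefore $\mathbb E_x\beta^l_k=\bar\mu\,(\mathbb E_x\kappa')\,c^l_k+O_\prec(M^{-1/2})$ for all $k$. The projection $P_l$ removes the main term, which leaves a vector of norm $\prec1$. ∎

*Proof of Proposition 1.* A perturbation $U$ of $Z$ perturbs the weights by $\bar U_1=U_1$ and $\bar U_l=P_lU_l$ for $l\ge2$. The first variations are

$$\dot g^l=(\bar U_lh^{l-1}+W_l\dot h^{l-1})/\sqrt M,\qquad\dot h^l=\phi'(g^l)\odot\dot g^l,\qquad\dot h^0=0.$$

Differentiating again and using the backward recursion gives

$$
\nabla_Z^2f[U,U]=\frac1{\sqrt M}\sum_{l,k}B^l_k\phi''(g^l_k)(\dot g^l_k)^2+\frac2M\sum_{l\ge2}(U_l^\top P_l\beta^l)\cdot\dot h^{l-1}.
$$

Let $Q_x$ be the positive semidefinite quadratic form $Q_x[U]=\sum_l|U_lh^{l-1}|^2+\sum_{l\ge2}|U_l^\top P_l\beta^l|^2$. W.o.p., $|\dot g^l|^2+|\dot h^l|^2\le CQ_x[U]/M$ for all $U$. Hence $H_i=\nabla^2_Zf(x_i)$ satisfies

$$-\lambda Q_{x_i}\preceq H_i\preceq\lambda Q_{x_i},\qquad\lambda\prec M^{-3/2}.$$

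This means $H_i=\lambda Q_{x_i}^{1/2}O_iQ_{x_i}^{1/2}$ with $\|O_i\|\le1$, so $H_i^2\preceq\lambda^2\|Q_{x_i}\|Q_{x_i}$. We have $\|Q_{x_i}\|\prec M$, and Lemma 3 gives $\|\sum_iQ_{x_i}\|\prec n+M$. Thus $\|\sum_iH_i^2\|\prec\nu$, and (T4) completes the proof. ∎

### B.4 Proof of Proposition 2

We may assume $\varepsilon\le1$, so that $\nu\le2M^{-\varepsilon}$. Let $\mathsf P_c$ be the law of $\mathcal D$ given the gains. It is invariant under permutations of each $c^l$. We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

The plan is to show first that $\mathsf P_c$ is almost a low-degree polynomial in any bounded group of gains (Lemmas 4 and 5). Symmetry then forces it to be almost constant along paths that preserve a few moments.

Fix a layer $l$ and a set $S$ of boundedly many neurons. Introduce $c^0=W_1^\top\hat c^{\,1}$, and represent $W_1=\hat c^{\,1}(c^0)^\top+P_1Z_1$ like the other layers. This does not change $\mathsf P_c$. Split the variables into three independent parts:

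- $\alpha=c^l_S$, the gains of the group;
- $\omega$, the rows $S$ of $Z_l$ and, if $l<L$, the columns $S$ of $Z_{l+1}$;
- $\mathcal F$, the inputs and all other coordinates of $(c^0,c,Z)$.

A superscript "$\circ$" refers to the network with $\alpha=0$ and $\omega=0$. This network is $\mathcal F$-measurable, and so is $h^{l-1}$. For a given input and $k\in S$, define

$$
z=\frac{Z_lh^{l-1}}{\sqrt M},\qquad b_k=\frac{(Z_{l+1}^\top P_{l+1}\beta^{l+1,\circ})_k}{\sqrt M},\qquad\kappa=\frac{\hat c^{\,l+1}\cdot\beta^{l+1,\circ}}{\sqrt M},\qquad\mu=\mathbb E[\phi'(z_k)\mid\mathcal F].
$$

For $l=L$, set $b_k=0$ and $\kappa=1$. Given $\mathcal F$, the variables $(z_k,b_k)_{k\in S}$ are independent centered Gaussians, linear in $\omega$. Finally, let $\mathfrak B=\{\alpha:\|\alpha\|_\infty\le\ell\sqrt{\log M}\}$, where $\ell$ is any fixed constant.

**Lemma 4.** *Uniformly over $\alpha\in\mathfrak B$, the derivatives of $f$ in $\alpha$ of order $j\ge1$ are $\prec M^{-j/2}$, and*

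$$
f-f^\circ=\frac1{\sqrt M}\sum_{k\in S}\Big[\kappa\alpha_k\big(\phi(z_k)-\mu z_k\big)+b_k\phi(z_k)\Big]+O_\prec(M^{-1}).\tag{9}
$$

The important point is that the part of $\phi(z_k)$ that is linear in $z_k$ cancels.

*Proof.* In this proof we abbreviate $c=c^l$. By (3),

$$
g^l=z+\hat c\,(\rho-\hat c\cdot z),\qquad\rho=c^{l-1}\cdot h^{l-1}/\sqrt M.\tag{10}
$$

We have $\rho=\hat c\cdot g^l\prec1$, because $c$ is independent of $g^l$. The projection of $z$ onto the span of $c_{S^c}$ and the coordinates in $S$ is also $\prec1$.

*Derivatives.* Put $\tau=\alpha/\sqrt M$. For $|\tau|\le1$, all $\tau$-derivatives of $\hat c$ are bounded w.o.p. and lie in the span just described. So all $\tau$-derivatives of $g^l$, and then of $h^l$, have Euclidean norm $\prec1$. The same holds for $c\cdot h^l/\sqrt M$, which equals $f$ if $l=L$. For $l<L$ it then holds for

$$g^{l+1}=\big(\hat c^{\,l+1}(c\cdot h^l)+P_{l+1}Z_{l+1}h^l\big)/\sqrt M.$$

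The map from $g^{l+1}$ to $f$ has bounded derivatives of every order w.o.p. This proves the first claim.

We prove (9) first for Gaussian $\alpha$, in three steps.

*Step 1: from $f^\circ$ to $f^-$.* These two networks differ only through $g^l_j$ for $j\notin S$. By (10) and $|c|^2=M+O_\prec(\sqrt M)$,

$$g^l_j-g_j^{l,\circ}=c_j\Big(-\frac{\alpha\cdot z_S}M+O_\prec(M^{-3/2})\Big),\qquad j\notin S.$$

This shift has norm $\prec M^{-1/2}$, and the output has bounded Hessian in $g^l$ w.o.p. By Lemma 2, $|\beta^l-\beta^{l,-}|\prec1$. Hence

$$
f^--f^\circ=-\frac1{\sqrt M}\,\frac{\beta^l\cdot c}M\,(\alpha\cdot z_S)+O_\prec(M^{-1}).\tag{11}
$$

For $l<L$, the preactivations of the two networks differ by $O_\prec(M^{-1/2})$ in norm in every upper layer, and $\|B^{l',-}\|_\infty\prec1$ there. The backward recursion therefore gives $|\beta^{l+1,-}-\beta^{l+1,\circ}|\prec M^{-1/2}$. In particular,

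$$|\beta^{l+1}-\beta^{l+1,\circ}|\prec1.\tag{12}$$

*Step 2: the coefficient in (11).* Let $v=c\odot\phi'(g^l)$. With $\kappa'$ as in the proof of Lemma 3,

$$\beta^l\cdot c=\kappa'\,(v\cdot c)+(\beta^{l+1})^\top P_{l+1}W_{l+1}v/\sqrt M,$$

where the last term is absent if $l=L$. By (12), $\kappa'=\kappa+O_\prec(M^{-1/2})$. Given $c$ and $h^{l-1}$, the $g^l_j$ are i.i.d. with the law of $z_k$. So $v\cdot c=M\mu+O_\prec(\sqrt M)$.

For the last term, split $v$ into its components parallel and orthogonal to $h^l$. The parallel component has norm $\prec1$, because $c$ is independent of $g^l$. It contributes $O_\prec(\sqrt M)$.

For the orthogonal component, condition on $c$, $g^l$, the weights above layer $l+1$, and $P_{l+1}W_{l+1}h^l$. This determines $\beta^{l+1}$. The contribution is then centered Gaussian with standard deviation at most $|\beta^{l+1}||v|/\sqrt M\prec\sqrt M$. Thus

$$\beta^l\cdot c/M=\kappa\mu+O_\prec(M^{-1/2}).$$

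*Step 3: from $f^-$ to $f$.* For $k\in S$, (10) gives $g^l_k=z_k+O_\prec(M^{-1/2})$. Step 1 gives $\tilde B_k=\kappa\alpha_k+b_k+O_\prec(M^{-1/2})$. Insert these into Lemma 2 and add (11). This yields (9).

*Uniformity.* The error in (9) has Lipschitz constant $\prec1$ in $\alpha\in\mathfrak B$. Partition $\mathfrak B$ into polynomially many cubes of side $\Theta(M^{-2})$. Each has Gaussian measure at least $M^{-C}$, so the estimate still holds w.o.p. when $\alpha$ is conditioned on any one cube. Since $\alpha$ is independent of $(\omega,\mathcal F)$, a union bound finishes the proof. ∎

**Lemma 5.** *For every $A$ there is an integer $D=D(A,\varepsilon)$, independent of $|S|$ and $\ell$, such that the following holds w.o.p. over the gains other than $\alpha$. There is a polynomial $\mathsf Q(\alpha)$ of degree at most $D$, whose coefficients are signed measures, with*

$$\sup_{\alpha\in\mathfrak B}\|\mathsf P_c-\mathsf Q(\alpha)\|_1\le M^{-A}.$$

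*Proof.* Let $\tilde F(\alpha,\omega)\in\mathbb R^n$ be the Taylor polynomial in $\alpha$, of degree $j=\lceil2A\rceil+4$, of $\sigma^{-1}(f(x_i)-f^\circ(x_i))_{i\le n}$. By Lemma 4, the Taylor error has norm $\prec M^{-A-3/2}$. Also by Lemma 4, $\tilde F=G+e$, where $\sigma G_i$ is the main term of (9) at $x_i$ and $|e|\prec\sqrt\nu$.

We condition on $\mathcal F$. All estimates below are uniform in $\alpha\in\mathfrak B$.

*Step 1: derivatives in $\omega$.* Write $G_i=M^{-1/2}\psi_i(T_i\omega)$, where $T_i\omega=(z_k(x_i),b_k(x_i))_{k\in S}$. Lemma 3 and (12) give

$$\Big\|\sum_iT_i^\top T_i\Big\|\prec M\nu,\qquad\|T_i\|\prec1,\qquad\|T_iT_{i'}^\top\|\prec M^{-1/2}\quad(i\ne i').$$

The set $\mathcal C=\{\omega:\max_{i,k}|b_k(x_i)|\le\log M\}$ is convex and contains $\omega$ w.o.p. On $\mathcal C$, the functions $\psi_i$ and their first two derivatives are $\prec1$.

Let $\omega'$ be an independent copy of $\omega$, and let $q_0=G(\omega)\cdot G(\omega')$. The bounds above give

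$$
\sup_{\mathcal C}\|D_\omega G\|\prec\sqrt\nu,\qquad\sup_{\mathcal C\times\mathcal C}\|\nabla^2q_0\|\prec\nu.\tag{13}
$$

*Step 2: second moments.* Define $n\times n$ matrices by $\Sigma_{ii'}=\mathbb E\,G_iG_{i'}$ and $\Sigma'_{ii'}=\mathbb E\,\nabla G_i\cdot\nabla G_{i'}$. Put $\omega_t=t\omega+\sqrt{1-t^2}\,\omega'$ and $\varphi(t)=\mathbb E\,G_i(\omega)G_{i'}(\omega_t)$.

Oddness of $\phi$ and the definition of $\mu$ give $\mathbb EG_i=0$ and $\mathbb E\nabla G_i=0$. So $\varphi(0)=\varphi'(0)=0$. Gaussian integration by parts gives

$$\varphi''(t)=\mathbb E\operatorname{tr}\big(\nabla^2G_i(\omega)\nabla^2G_{i'}(\omega_t)\big)\prec\|T_iT_{i'}^\top\|^2/M.$$

Since $\Sigma_{ii'}=\varphi(1)$ and $\Sigma'_{ii'}=\varphi'(1)$, both matrices have diagonal entries $\prec M^{-1}$ and off-diagonal entries $\prec M^{-2}$. Therefore

$$
\|\Sigma\|_F+\|\Sigma'\|_F\prec\sqrt\nu.\tag{14}
$$

*Step 3: tails of the overlap.* Put $\lambda=M^{-\varepsilon/3}$. Let $\Omega$ be the set of $\omega\in\mathcal C$ such that, for all $\alpha\in\mathfrak B$, we have $|e|\le\lambda$ and the Taylor error is at most $M^{-A-1}$. This set does not depend on $\alpha$.

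W.o.p. over $\mathcal F$, we have $\mathbb P(\Omega^c\mid\mathcal F)\le M^{-A-1}$, and the quantities in (13) and (14) are at most $\lambda$. Fix such an $\mathcal F$. Then

$$\mathbb Eq_0^2=\|\Sigma\|_F^2\le\lambda^2,\qquad\mathbb E|\nabla q_0|^2=2\langle\Sigma,\Sigma'\rangle_F\le2\lambda^2.$$

So the set $\mathcal A\subset\mathcal C\times\mathcal C$ on which $q_0^2+|\nabla q_0|^2\le12\lambda^2$ has measure at least $1/2$. Taylor's formula on the convex set $\mathcal C\times\mathcal C$ gives $|q_0|\le C\lambda(1+\operatorname{dist}(\cdot,\mathcal A)^2)$ there.

For fixed $\omega'\in\Omega$, the cross term $G(\omega)\cdot e(\omega')$ has second moment at most $\lambda^3$ and is $\lambda^2$-Lipschitz on $\mathcal C$. It therefore obeys a bound of the same form. Finally, $|e(\omega)\cdot e(\omega')|\le\lambda^2$ on $\Omega\times\Omega$. By (T1), the overlap $q=\tilde F(\alpha,\omega)\cdot\tilde F(\alpha,\omega')$ satisfies

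$$
\mathbb P\big(\omega,\omega'\in\Omega,\ |q|>C\lambda s\big)\le Ce^{-s}\qquad(s\ge0).\tag{15}
$$

*Step 4: Hermite truncation.* Given $(\mathcal F,\alpha)$, the law of $(y-f^\circ(X))/\sigma$ is within $CM^{-A-1}$ of the measure $\mathbb E_\omega[1_\Omega\,\mathcal N(\tilde F,I_n)]$. The density of this measure with respect to $\mathcal N(0,I_n)$ has the orthogonal expansion $\sum_r\Lambda_r$, where

$$
\Lambda_r=\frac{\mathbb E_\omega\big[1_\Omega\,\langle\tilde F^{\otimes r},\mathrm{He}_r\rangle\big]}{r!},\qquad\|\Lambda_r\|_{L^2}^2=\frac{\mathbb E\big[1_{\Omega\times\Omega}\,q^r\big]}{r!},
$$

and $\mathrm{He}_r$ is the $r$-th Hermite tensor. Take $r_0=\lceil6(A+1)/\varepsilon\rceil$. By (15),

$$\sum_{r>r_0}\|\Lambda_r\|_{L^2}^2\le\mathbb E\big[1_{\Omega\times\Omega}\,|q|^{r_0+1}e^{|q|}\big]\le C\lambda^{r_0+1}\le CM^{-2A-2}.$$

The sum $\sum_{r\le r_0}\Lambda_r$ is a polynomial in $\alpha$ of degree at most $D=jr_0$. Use the zero polynomial on the exceptional set of $\mathcal F$. Translate back to $y$, and integrate over $\mathcal F$ given the remaining gains. W.o.p. over these gains, the exceptional set has conditional probability at most $M^{-A-1}$. This gives $\mathsf Q$. ∎

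*Proof of Proposition 2.* On the region where $M/4\le|c^l|^2\le4M$ for all $l$, the map $c\mapsto\mathsf P_c$ has first and second derivatives bounded by $M^{C_3}$ in $\|\cdot\|_1$, where $C_3$ depends only on $L$. This holds because $\mathsf P_c$ is a mixture of Gaussian shifts whose derivatives in $c$ are bounded by fixed polynomials in $M$, $|X|$ and $|Z|$.

Put $A'=2(A+C_3+4)$, let $D=D(A',\varepsilon)$, and take $\ell$ large in terms of $A$. Call $c$ *regular* if $M/2\le|c^l|^2\le2M$ for all $l$, and the conclusion of Lemma 5 holds with exponent $A'$ for all $l$ and all $S$ of size $D+1$. Gaussian gains are regular w.o.p.

Call $c$ *nearly regular* if it is within $M^{-A'-C_3}$ of a regular point and $\|c\|_\infty\le\ell\sqrt{\log M}-1$. At such a point, the polynomial approximations hold with error $2M^{-A'}$.

*Step 1: directions that preserve moments.* Let $\mathsf m(c)$ collect the empirical moments $\frac1M\sum_k(c^l_k)^r$ for $l\le L$ and $1\le r\le D$. We claim that at a nearly regular $c$, for every $v$ with $\partial_v\mathsf m(c)=0$,

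$$
\|\partial_v\mathsf P_c\|_1\le M^{C_3+1-A'/2}\sum_{l,k}|v^l_k|.\tag{16}
$$

The constraints on $v$ separate by layers, so we may take $v$ supported in one layer. The extreme points of the intersection of the $\ell^1$ ball with a subspace of codimension at most $D$ have at most $D+1$ nonzero entries. So we may take $v$ of unit $\ell^1$ norm and supported on a set $S$ of size $D+1$.

Since $\mathsf P_c$ is symmetric in $\alpha=c^l_S$, we may symmetrize $\mathsf Q$ without increasing the error. A symmetric polynomial of degree at most $D$ is a polynomial in the first $D$ power sums. Hence $\partial_v\mathsf Q=0$ at $c^l_S$. As $\mathsf Q$ is bounded on $\mathfrak B$ and has bounded degree, its second derivatives there are $O(1)$.

Comparing the difference quotients of $\mathsf P_c$ and $\mathsf Q$ with step $s$ gives

$$\|\partial_v\mathsf P_c\|_1\le4M^{-A'}/s+2sM^{C_3}.$$

The choice $s=M^{-A'/2}$ proves (16).

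*Step 2: a path that preserves moments.* Let $c$ and $c'$ be independent Gaussian gains, and put $c(t)=c\cos t+c'\sin t$ for $t\in[0,\pi/2]$. The coordinates of $\mathsf m(c(t))$ are bounded linear combinations of finitely many mixed empirical moments of $(c,c')$, and their means do not depend on $t$. By Bernstein's inequality after truncation, with probability at least $1-M^{-A-1}$,

$$\sup_t|\mathsf m(c(t))-\mathsf m(c)|\le C\sqrt{\frac{\log M}M},\qquad\sup_t\|c(t)\|_\infty\le\ell\sqrt{\log M}-2.$$

Fix a smooth, compactly supported function $\chi\ge0$ that is not identically zero. For $\lambda\in\mathbb R^{LD}$, let $\Psi_\lambda$ act on each coordinate of layer $l$ by

$$u\mapsto u+\chi(u)\sum_{r=1}^D\lambda_{l,r}u^{r-1}.$$

Consider the Jacobian of $\lambda\mapsto\mathsf m(\Psi_\lambda c(t))$ at $\lambda=0$. By Hoeffding's inequality and a net in $t$, w.o.p. each of its layer blocks is uniformly within $o(1)$ of the matrix

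$$\big(r\,\mathbb E[\chi(u)u^{r+r'-2}]\big)_{r,r'\le D},\qquad u\sim\mathcal N(0,1).$$

This matrix is invertible, being a diagonal matrix times a positive definite Gram matrix. The second derivatives in $\lambda$ are bounded for $|\lambda|\le1$, because $\chi$ has compact support.

The implicit function theorem therefore gives a $C^1$ curve $\lambda(t)$ with

$$\lambda(0)=0,\qquad|\lambda(t)|\le C\sqrt{\frac{\log M}M},\qquad|\lambda'(t)|\prec1,\qquad\mathsf m\big(\Psi_{\lambda(t)}c(t)\big)=\mathsf m(c).$$

W.o.p., the path $\Psi_{\lambda(t)}c(t)$ has $\ell^1$ length at most $M^2$.

For deterministic $(t,\lambda)$ in this range, $\Psi_\lambda c(t)$ has independent coordinates. Each has density $1+O(|\lambda|)$ with respect to $\mathcal N(0,1)$, and hence $\chi^2$-divergence $O(|\lambda|^2)$ from it. The joint density thus has second moment at most $(1+C|\lambda|^2)^{LM}\le M^C$. By Cauchy–Schwarz, $\Psi_\lambda c(t)$ is regular w.o.p.

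A union bound over a polynomially fine grid of $(t,\lambda)$ now shows that the entire path is nearly regular, outside an event of probability $2M^{-A-1}$. Integrating (16) along the path gives

$$\big\|\mathsf P_c-\mathsf P_{\Psi_{\lambda(\pi/2)}c'}\big\|_1\le M^{-A-1}.$$

*Step 3: counting.* Round $\lambda(\pi/2)$ to a polynomially fine grid in the fixed dimension $LD$, and fix a suitable value of $c'$ by Fubini's theorem. We obtain $J\le M^C$ deterministic probability densities $q_1,\dots,q_J$ such that the density $p_c$ of $\mathsf P_c$ satisfies

$$\mathbb E_c\min_j\|p_c-q_j\|_1\le CM^{-A-1}.$$

Put $\bar q=\sum_jq_j$ and $\bar p=\mathbb E_cp_c$. On the set $\{p_c>2\bar q\}$, we have $p_c\le2(p_c-q_j)$ for every $j$. So, under the joint law of $(c,\mathcal D)$ and for any $H>0$,

$$
\mathbb P(p_c>H\bar p)\le\mathbb P(p_c>2\bar q)+\mathbb P(2\bar q>H\bar p)\le CM^{-A-1}+2J/H.
$$

The choice $H=JM^{A+1}$ proves the proposition. ∎

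### B.5 Proof of Theorem 3

Choose $R\ge M^{A+1}$ to be a sufficiently large power of $M$. By Proposition 1, w.o.p. the pair $(Z,\xi)$ is $t$-good for $F_c$, for all $t$. Moreover, $\sup_Z|F_c|\le\sqrt n\,|a|\,\|\phi\|_\infty/\sigma\le R$ w.o.p. By Markov's inequality, $F_c$ satisfies the hypotheses of Theorem 1(c) w.o.p. over $(c,X)$.

Fix the data. Let $\mathcal Z(c)$ be the evidence for $F_c$, and put $\bar{\mathcal Z}=\mathbb E_c\mathcal Z(c)$. Then $\mathcal Z(c)/\bar{\mathcal Z}=p(\mathcal D\mid c)/p(\mathcal D)$.

Let $\mathbb Q$ be the law of the outcome $(c,Z,\widehat{\mathcal Z})$ of one run, and let $\widetilde{\mathbb Q}=(\widehat{\mathcal Z}/\bar{\mathcal Z})\,\mathbb Q$. Identity (1) holds for every $c$, whether or not the chain mixes. So $\widetilde{\mathbb Q}$ is a probability measure, and under it the network has exactly the law $\pi(\cdot\mid\mathcal D)$.

By Jensen's inequality over the other $N-1$ weights, the selected run has density at least $N\widehat{\mathcal Z}/(\widehat{\mathcal Z}+N\bar{\mathcal Z})$ with respect to $\mathbb Q$. For any $H>0$, its total variation distance from $\widetilde{\mathbb Q}$ is therefore at most

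$$
\mathbb E_{\widetilde{\mathbb Q}}\min\Big(1,\frac{\widehat{\mathcal Z}}{N\bar{\mathcal Z}}\Big)\le\widetilde{\mathbb Q}\big(\widehat{\mathcal Z}>2\mathcal Z(c)\big)+\widetilde{\mathbb Q}\big(\mathcal Z(c)>H\bar{\mathcal Z}\big)+\frac{2H}N .
$$

Now average over $\mathcal D$. Under $\widetilde{\mathbb Q}$, the gains follow their posterior, so $(c,\mathcal D)$ has the law of $(c^*,\mathcal D)$.

The first term becomes

$$1-\mathbb E\Big[\frac{\widehat{\mathcal Z}}{\mathcal Z(c^*)}\,1\{\widehat{\mathcal Z}\le2\mathcal Z(c^*)\}\Big],$$

where the chain is run with the teacher's gains. Given $(c^*,X)$, the labels $y/\sigma$ follow the model of Theorem 1 for $F_{c^*}$. By Theorem 1(c), this term is at most $2/R+M^{-A-1}$.

By Proposition 2, the second term is at most $M^{-A-1}$ for some polynomial $H$. Taking $N=\lceil HM^{A+1}\rceil$ makes the total error at most $6M^{-A-1}\le M^{-A}$. The ensemble takes $N(K+1)m$ MALA steps, which is polynomial in $M$. ∎
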